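\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title[Tikhonov Proximal Algorithm with Arbitrary Parameters]{Sharp Rates for Values, Strong Convergence and Vanishing of Subgradients for a Tikhonov Regularized Proximal Point Algorithm with Arbitrary Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a proper lower semicontinuous convex function that attains its minimum on a real Hilbert space. We study the algorithm $x_k=\prox_{\beta_kf}(d_kx_{k-1})$ for arbitrary $\beta_k>0$ and $0<d_k\le1$, with no monotonicity or growth condition. Its behaviour is governed by the scalar recursion $\omega_0=1$, $\omega_k(s)=(d_k\omega_{k-1}(s)+1-d_k-s\beta_k)_+$. After normalization, the error in the values at step $N$ is at most $\frac12\int_0^\infty\omega_N$. If $1-d_k\le K(1-d_{k+1})$, then for every sequence $(\beta_k)$ this is the worst-case error, up to a factor depending only on $K$. Strong convergence to the minimum norm solution holds for all $f$ and $x_0$ if and only if $\prod d_k=0$ and $\omega_k\to0$ pointwise. The worst-case subgradient norm is the length of the support of $\omega_N$, up to the square root of a logarithm. This factor can occur even when $\beta_k$ takes only two values.
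\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\cH$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $f:\cH\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We assume that the problem
\begin{equation*}\tag*{$(\mathcal P)$}
\min\{f(x):x\in\cH\}
\end{equation*}
has a nonempty solution set $S$, and $x^*$ denotes the point of $S$ nearest to the origin.

Our aim is to find out how the values, the iterates and the subgradients of the algorithm
\begin{equation}\label{alg}
x_k=\prox_{\beta_kf}(d_kx_{k-1}),\qquad g_k:=\frac{d_kx_{k-1}-x_k}{\beta_k}\in\partial f(x_k)\qquad(k\ge1)
\end{equation}
depend on the parameters $\beta_k>0$ and $d_k\in(0,1]$.

For $d_k\equiv1$, this is the proximal point method of Martinet \cite{Mar} and Rockafellar \cite{Roc}. G\"uler \cite{Gul} showed that it may fail to converge strongly. Its exact worst-case rates are due to Taylor, Hendrickx and Glineur \cite{THG} for the values, and to Gu and Yang \cite{GY} for the subgradients. A short proof of both is given in \cite{BT}.

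For $d_k<1$, algorithm \eqref{alg} is an implicit discretization of the Tikhonov regularized system $\dot x+\beta(t)\partial f(x)+c(t)x\ni0$, whose selection of $x^*$ is studied in \cite{AC,CPS}. In the variable $d_kx_{k-1}$ it is the Halpern-type proximal algorithm. Strong convergence is known when $d_k\to1$, $\sum(1-d_k)=\infty$ and $\beta_k\to\infty$ \cite{KT,Xu}, and the last condition can be weakened to $\liminf\beta_k>0$ \cite{WC}. The rates we know of concern regular parameters. Particular sequences are treated in \cite{SS,Lie,CL}, and power laws in \cite{BCCH}. The estimates of Bo\c t and Nguyen \cite{BN} involve the variation of the regularization parameter.

Our starting point is the work of Bagy, Chbani and Riahi \cite[Theorem 5.3]{BCR}. They take $d_k\equiv d<1$ and a nondecreasing sequence $\beta_k\to\infty$ such that, with $\dot\beta_k=\beta_{k+1}-\beta_k$,
\begin{equation*}\tag*{$(\mathbf H_\beta)$}
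\dot\beta_k\ne0\ \text{ for large }k,\qquad \lim\frac{\dot\beta_{k+1}}{\dot\beta_k}=\lim\frac{\beta_{k+1}}{\beta_k}=\ell\in(0,\infty).
\end{equation*}
They obtain the order $\mathcal O(1/\beta_k)$ for values and subgradients, estimates of the velocity and of the distance to the Tikhonov curve, and strong convergence when $\ell=1$.

We remove all these hypotheses, monotonicity included. Define for $s\ge0$
\begin{equation}\label{omega}
\omega_0(s)=1,\qquad \omega_k(s)=\big(d_k\omega_{k-1}(s)+1-d_k-s\beta_k\big)_+ .
\end{equation}
For $f(x)=s|x-1|$ on $\R$ and $x_0=0$, the iterates are $x_k=1-\omega_k(s)$. We show that this family of examples controls the general case. Put
\begin{gather*}
\Lambda_N=\frac12\int_0^\infty\omega_N(s)\,ds,\qquad \Gamma_N=\sup\{s:\omega_N(s)>0\},\\
R=\max\{\|x^*\|,\|x_0-x^*\|\}.
\end{gather*}
\begin{itemize}
\item \emph{Values.} One always has $f(x_N)-\min f\le\Lambda_NR^2$. If $1-d_k\le K(1-d_{k+1})$, this bound is optimal for \emph{every} sequence $(\beta_k)$, up to a factor depending only on $K$. This is our main result. In the setting of \cite{BCR} the bound is attained exactly.
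\item \emph{Iterates.} We have $x_k\to x^*$ for all $f$ and $x_0$ if and only if $\prod d_k=0$ and $\omega_k(s)\to0$ for each $s>0$.
\item \emph{Subgradients.} The worst case of $\dist(0,\partial f(x_N))$ lies between $R\Gamma_N$ and $16R\Gamma_N\sqrt{\log_2(2/(\beta_N\Gamma_N))}$. Both orders occur.
\end{itemize}
The constants stay bounded as $d_k\to1$, which is the main difficulty: if $d$ is fixed and constants may depend on it, the orders are elementary. We make no attempt to optimize the constant in the lower bound for the values. For the subgradients, we do not determine the logarithmic factor for each individual sequence.

Section 2 contains the upper bounds and the convergence criterion, and Section 3 the lower bounds. Section 4 treats two choices of $(d_k)$, and Section 5 compares some step size sequences. Classical tools are collected in the Appendix.

\section{Convergence rates for arbitrary parameters}

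Let $B_0=0$ and $B_k=d_kB_{k-1}+\beta_k$. Once $N\ge1$ is fixed, we write $p_0=0$ and
\[
p_k=d_{k+1}\cdots d_N,\qquad \alpha_k=p_k-p_{k-1},\qquad b_k=p_k\beta_k\qquad(1\le k\le N),
\]
with $p_N=1$. For $0\le k\le N$ we set
\[
E_k=1-p_k=\sum_{j=k+1}^N\alpha_j,\qquad r_k=\sum_{j=k+1}^Nb_j=B_N-p_kB_k .
\]
Thus $E_k$ is the regularization, and $r_k$ the discounted step length, that remain after step $k$. For $k\ge2$ we have $\alpha_k=p_k(1-d_k)$, and \eqref{alg} becomes
\begin{equation}\label{lift}
p_kx_k=p_{k-1}x_{k-1}-b_kg_k .
\end{equation}

Two lemmas prepare the theorem. The first solves \eqref{omega}, which is a discounted form of Lindley's recursion \cite{Lin}. The second measures the progress made by one proximal step.

\begin{lemma}\label{L1}
For $1\le m\le N$,
\begin{equation}\label{lind}
p_m\omega_m(s)=\max_{0\le k\le m}(E_k-sr_k)-(E_m-sr_m).
\end{equation}
In particular, $\omega_N(s)=\max_{0\le k\le N}(E_k-sr_k)$ and $\Gamma_N=\max_{k<N}E_k/r_k$. Moreover,
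\[
\Lambda_N\le\Gamma_N/4,\qquad B_N\Gamma_N\ge1,\qquad 1-d_N\le\beta_N\Gamma_N\le1,
\]
and $\Gamma_N=1/B_N$ if $B_k\le B_N$ for all $k\le N$.
\end{lemma}

\begin{proof}
We have $p_m\omega_m=(p_{m-1}\omega_{m-1}+\alpha_m-sb_m)_+$ for $m\ge1$, so \eqref{lind} follows by induction. Since $E_k\le1$ and $r_k\ge E_k/\Gamma_N$, we get $\omega_N(s)\le(1-s/\Gamma_N)_+$, hence $\Lambda_N\le\Gamma_N/4$. The next inequalities follow from $E_0=1$, $r_0=B_N$, $E_{N-1}\ge1-d_N$ and $r_k\ge r_{N-1}=\beta_N$ for $k<N$. Finally, $B_k\le B_N$ gives $r_k\ge B_NE_k$.
\end{proof}

For $\sigma\ge0$, consider the Pasch--Hausdorff envelope $f^\sigma(x)=\inf_y\{f(y)+\sigma\|x-y\|\}$. Its basic properties are recalled in Lemma \ref{A1}.

\begin{lemma}\label{L2}
Let $g\in\partial f(x)$, $\beta>0$ and $\sigma\ge0$. There is $\sigma'\in[0,\sigma]$ such that
\[
f^\sigma(x)\le f^{\sigma'}(x+\beta g)-\beta\sigma'^2 .
\]
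\end{lemma}

\begin{proof}
Since $f^0$ is constant, we may assume $\sigma>0$. Let $Y_\lambda$ be as in Lemma \ref{A1}. If $\|Y_0\|\le\sigma$, take $\lambda=0$. Otherwise, take $\lambda>0$ with $\|Y_\lambda\|=\sigma$. Put $\sigma'=\|Y_\lambda\|$ and $y=x-\lambda Y_\lambda$.

The affine function $h(w)=f(y)+\langle Y_\lambda,w-y\rangle$ is a $\sigma'$-Lipschitz minorant of $f$, so $h\le f^{\sigma'}$. In both cases,
\[
f^\sigma(x)\le f(y)+\sigma\lambda\|Y_\lambda\|=h(x).
\]
Finally, $h(x+\beta g)=h(x)+\beta\langle Y_\lambda,g\rangle\ge h(x)+\beta\sigma'^2$.
\end{proof}

\begin{theorem}\label{T1}
Let $\beta_k>0$ and $d_k\in(0,1]$ be arbitrary, and let $(x_k)$ be generated by \eqref{alg}.
\begin{itemize}
\item[\textbf{i)}] For every $N\ge1$,
\[
f(x_N)-\min f\le\Lambda_NR^2 .
\]
\item[\textbf{ii)}] The sequence $(x_k)$ converges strongly to $x^*$ for all $\cH$, $f$ and $x_0$ if and only if
\begin{equation}\label{crit}
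\prod_{k\ge1}d_k=0\qquad\text{and}\qquad\lim_{k\to\infty}\omega_k(s)=0\ \text{ for every }s>0 .
\end{equation}
\item[\textbf{iii)}] For every $N\ge1$,
\[
\dist(0,\partial f(x_N))\le\|g_N\|\le16R\,\Gamma_N\sqrt{\log_2\frac{2}{\beta_N\Gamma_N}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Proximal maps are nonexpansive and fix $x^*$. By induction,
\begin{equation}\label{bdd}
\|x_k-x^*\|\le\|d_kx_{k-1}-x^*\|\le R,\qquad \|x_k\|\le2R .
\end{equation}
We may assume $R>0$ and $\min f=0$.

\textbf{i)} Fix $\sigma=\sigma_{N+1}>0$. Apply Lemma \ref{L2} successively at $x_N,\dots,x_1$. This gives $0\le\sigma_1\le\dots\le\sigma_N\le\sigma$ with
\[
f^{\sigma_{k+1}}(x_k)\le f^{\sigma_k}(d_kx_{k-1})-\beta_k\sigma_k^2 .
\]
Note that $f^{\sigma_k}(w)\le\sigma_k\|w-x^*\|$ for all $w$. Hence $f^{\sigma_1}(d_1x_0)\le\sigma_1R$, and for $k\ge2$ convexity gives
\[
f^{\sigma_k}(d_kx_{k-1})\le d_kf^{\sigma_k}(x_{k-1})+(1-d_k)\sigma_kR .
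\]
Multiplying by $p_k$ and summing, we obtain
\[
f^\sigma(x_N)\le\sum_{k=1}^N(R\alpha_k\sigma_k-b_k\sigma_k^2)=\int_0^\sigma\sum_{k:\,\sigma_k>t}(R\alpha_k-2tb_k)\,dt .
\]
Since $(\sigma_k)$ is nondecreasing, the inner sum equals $RE_j-2tr_j$ for some $j$. It is therefore at most $R\,\omega_N(2t/R)$, and
\begin{equation}\label{trunc}
f^\sigma(x_N)\le\frac{R^2}{2}\int_0^{2\sigma/R}\omega_N(s)\,ds .
\end{equation}
Letting $\sigma\to\infty$ proves i).

\textbf{ii)} The examples $f=0$ and $f=s|\cdot-1|$ show that \eqref{crit} is necessary.

Assume \eqref{crit}. Since $0\le\omega_k\le1$, inequality \eqref{trunc} and dominated convergence give $f^1(x_k)\to0$. The function $f^1$ is weakly lower semicontinuous and vanishes only on $S$. Hence every weak cluster point of the bounded sequence $(x_k)$ lies in $S$. As $x^*$ is the projection of $0$ onto $S$, it follows that $\limsup\langle x^*,x^*-x_k\rangle\le0$.

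We finish with the usual argument for Halpern iterations \cite{Xu}. The inequality $\langle g_k,x_k-x^*\rangle\ge0$ reads
\[
\|x_k-x^*\|^2\le d_k\langle x_{k-1}-x^*,x_k-x^*\rangle+(1-d_k)\langle x^*,x^*-x_k\rangle ,
\]
and therefore
\[
\|x_k-x^*\|^2\le d_k\|x_{k-1}-x^*\|^2+2(1-d_k)\langle x^*,x^*-x_k\rangle .
\]
For $\varepsilon>0$ and $m$ large, this yields $\|x_k-x^*\|^2\le d_{m+1}\cdots d_kR^2+\varepsilon$ for all $k>m$. Thus $x_k\to x^*$.

\textbf{iii)} Set $j_0=N$ and $j_1=N-1$. As long as $\Gamma_Nr_{j_i}<1/4$, let $j_{i+1}$ be the largest $j$ with $r_j\ge2r_{j_i}$. It exists because $\Gamma_Nr_0\ge1$. The process stops at some $j_n$ with $\Gamma_Nr_{j_n}\ge1/4$. If $n\ge2$, then $2^{n-2}\beta_N\Gamma_N<1/4$. So in all cases $n\le\log_2(2/(\beta_N\Gamma_N))$.

For $1\le i\le n$, run the unregularized proximal method from $w_i=d_{j_i+1}x_{j_i}$ with the steps $\beta_k$, $j_i<k\le j_{i-1}$. Their sum $h_i$ is at least $r_{j_i}-r_{j_{i-1}}\ge r_{j_i}/2$. Let $z_i$ be the last point of this run and $v_i\in\partial f(z_i)$ its last subgradient. Then $v_1=g_N$.

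Let $i<n$ and $j=j_{i+1}+1$. We have $E_j\le\Gamma_Nr_j\le2\Gamma_Nr_{j_i}<1/2$, so $1-d_k\le2\alpha_k$ for $k>j$. The first step of run $i+1$ produces $x_j$. Nonexpansiveness and \eqref{bdd} then give
\[
\|w_i-z_{i+1}\|\le\sum_{k=j+1}^{j_i+1}(1-d_k)\|x_{k-1}\|\le4RE_j\le16R\Gamma_Nh_i .
\]
By Lemma \ref{A2}, $\|v_i\|^2\le\|v_{i+1}\|^2+(16R\Gamma_N)^2$. The same lemma, applied with $0\in\partial f(x^*)$, gives $\|v_n\|\le R/h_n\le8R\Gamma_N$. Hence $\|g_N\|^2\le n(16R\Gamma_N)^2$.
\end{proof}

\section{Optimality of the convergence rates}

For given parameters, let $W_N$ and $G_N$ be the suprema of $f(x_N)-\min f$ and of $\dist(0,\partial f(x_N))$ over all $\cH$, $f$ and $x_0$ with $R\le1$. The two lemmas of this section use the following condition, in which $K\ge1$:
\begin{equation*}\tag*{$(\mathbf H_d)$}
1-d_k\le K(1-d_{k+1})\qquad\text{for all }k\ge1 .
\end{equation*}
It holds with $K=1$ for constant $d_k$, and it places no restriction on $(\beta_k)$. For $2\le k<N$ it gives $\alpha_k\le K\alpha_{k+1}$, hence
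\begin{equation}\label{dbl}
E_{k-1}\le(K+1)E_k .
\end{equation}

Put $\eta=10^{-3}/(K+1)$ and $\kappa=\eta/10$. Consider indices $1\le k_1<\dots<k_n<N$ and numbers $s_i>0$ with
\[
E_{k_1}\le\eta,\qquad s_ir_{k_i}\le E_{k_i}\quad(1\le i\le n).
\]
We call $i<n$ a \emph{break} if
\begin{equation}\label{brk}
\kappa s_i(r_q-r_{k_{i+1}})>3E_q\qquad\text{for some }q\text{ with }k_i<q<k_{i+1}.
\end{equation}
We call $(k_i,s_i)_{i\le n}$ a \emph{chain} if, in addition, $s_{i+1}\ge2s_i$ and $E_{k_{i+1}}\le E_{k_i}/2$ for every $i<n$ that is not a break.

The first lemma builds one function that accumulates an error at every index of a chain. The second shows how to bring the algorithm from the origin to the required starting position.

\begin{lemma}\label{L3}
Assume $(\mathbf H_d)$ and let a chain be given. There are a Euclidean space $\mathcal V$, a unit vector $e_0\in\mathcal V$ and a lower semicontinuous convex function $\Phi\ge0$, vanishing on $[1,\infty)e_0$, with the following property. If \eqref{alg} is applied to $\Phi$ from $x_{k_1}=e_0$, then $p_k\langle e_0,x_k\rangle$ is nondecreasing for $k_1\le k\le N$, and
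\[
\Phi(x_N)\ge\frac{p_{k_1}^2\kappa^2}{10}\sum_{i=1}^ns_iE_{k_i},\qquad
\dist(0,\partial\Phi(x_N))^2\ge p_{k_1}^2\kappa^2\sum_{i\text{ break}}s_i^2 .
\]
\end{lemma}

\begin{proof}
We use induction on the number of breaks. The regularization will press the iterates against a slanted constraint, which raises a coordinate on which $\Phi$ increases. A second constraint detaches them from the first. At a break they leave the second one too, and the construction can be repeated in new coordinates.

\emph{Step 1: the slopes.} Let $a$ be the first break, or $a=n$ if there is none. Put $D=E_{k_a}>0$, $\sigma_a=\kappa s_a$, and $\sigma_i=\kappa^2s_i$ for $i<a$. We claim that
\begin{equation}\label{small}
\sum_{i\le a}\sigma_i\min(r_k,r_{k_i})\le\eta\max(E_k,D)\qquad(k\ge k_1).
\end{equation}
For $k\ge k_a$, the sum is at most $2\kappa s_ar_{k_a}\le2\kappa D$. Now let $k_j\le k<k_{j+1}$ with $j<a$. Since $j$ is not a break,
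\[
\kappa s_jr_k\le3E_k+s_{j+1}r_{k_{j+1}}\le4E_k .
\]
So the terms with $i\le j$ add up to at most $2\kappa^2s_jr_k\le8\kappa E_k$. The others add up to at most $\kappa\sum_{j<i\le a}E_{k_i}\le2\kappa E_k$. This proves \eqref{small}.

\emph{Step 2: a function on $\R^3$.} Write $x=(\xi,y,\zeta)$, and let
\[
e_0=(1,0,0),\quad e_1=(0,1,0),\quad \nu=(1,1,2),\quad \nu'=(3,-1,2).
\]
Let $l>k_a$ be the first index with $E_l\le D/8$. With $\iota$ denoting the indicator function of convex analysis, define
\[
\phi(x)=\iota_{\{\langle\nu,x\rangle\ge1\}}+\sum_{i\le a}\sigma_i(y-\theta_i)_++\iota_{\{\langle\nu',x\rangle\ge\tau\}},
\]
where
\[
\theta_i=\max_{k_1\le k\le k_i}y_k\ge0,\qquad \tau=\min_{k_1\le k\le l}\langle\nu',x_k\rangle\le3 .
\]
This definition is recursive. We run \eqref{alg} from $x_{k_1}=e_0$ with the first constraint, add the term with $\theta_i$ once $x_{k_i}$ is known, and add the last constraint once $x_l$ is known. Each new term is nonnegative and vanishes at the points already computed. These points are therefore also the iterates for $\phi$. Clearly $\phi$ vanishes on $[1,\infty)e_0$.

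Put $A_k=p_k(\langle\nu,x_k\rangle-1)\ge0$ and $A'_k=p_k(\langle\nu',x_k\rangle-\tau)\ge0$. By \eqref{lift} and the sum rule for polyhedral functions,
\[
p_kx_k-p_{k-1}x_{k-1}=\mu_k\nu+\mu'_k\nu'-t_ke_1\qquad(k>k_1),
\]
where $\mu_k,\mu'_k\ge0$, $\mu_kA_k=\mu'_kA'_k=0$, $\mu'_k=0$ for $k\le l$, and $0\le t_k\le b_k\sum_{i\le a:\,k_i<k}\sigma_i$. In particular, $p_k\xi_k$ is nondecreasing. By \eqref{small},
\begin{equation}\label{tail}
\sum_{j>k}t_j\le\eta\max(E_k,D).
\end{equation}
Since $\|\nu\|^2=\langle\nu,\nu'\rangle=6$ and $\|\nu'\|^2=14$,
\begin{equation}\label{slack}
\begin{aligned}
A_k-A_{k-1}&=6\mu_k+6\mu'_k-t_k-\alpha_k,\\
A'_k-A'_{k-1}&=6\mu_k+14\mu'_k+t_k-\tau\alpha_k .
\end{aligned}
\end{equation}
The relations $\mu_kA_k=\mu'_kA'_k=0$ now imply
\begin{equation}\label{mult}
\mu_k\le(\alpha_k+t_k)/6,\qquad \mu'_k\le3\alpha_k/14 .
\end{equation}
For $k_1<k\le l$, induction from $A_{k_1}=0$ gives $A_k=0$ and $\mu_k=(\alpha_k+t_k)/6$. In this range $p_ky_k\le\eta/6$, so $y_k\le\eta$. Also $p_k\langle\nu',x_k\rangle$ is nondecreasing, so $\tau\ge3p_{k_1}\ge3(1-\eta)$.

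\emph{Step 3: the error.} Let $k_1\le k\le k_a$ and $j\ge l$. Using \eqref{tail}, \eqref{mult} and $E_l\le E_k/8$, we find
\begin{align*}
p_j(y_j-y_k)&=(p_jy_j-p_ky_k)-(p_j-p_k)y_k\\
&\ge\tfrac16(E_k-E_l)-\tfrac3{14}E_l-2\eta E_k\ge\tfrac1{10}E_k .
\end{align*}
Thus $y_j\ge\theta_i+E_{k_i}/10$ for all $i\le a$ and $j\ge l$. Consequently,
\begin{equation}\label{gain}
\phi(x_N)\ge\frac{\kappa^2}{10}\sum_{i\le a}s_iE_{k_i},\qquad t_j\ge\sigma_ab_j\quad(j\ge l).
\end{equation}
If there is no break, we take $\Phi=\phi$ and the proof is complete.

\emph{Step 4: the effect of a break.} Suppose that $a$ is a break. Let $m=k_{a+1}$, and let $q$ be as in \eqref{brk}. We claim that
\begin{equation}\label{free}
A_k>0\ \text{ and }\ A'_k>0\quad(k\ge m),\qquad \xi_m=\min_{k_1\le k\le m}\xi_k .
\end{equation}
We have $E_m\le E_q\le\sigma_ar_{k_a}\le\eta D$, so $l\le q<N$. By \eqref{dbl}, $E_l\ge D/(8(K+1))$, and hence $\eta D\le E_l/100$.

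For $k\ge m$, relations \eqref{slack}, \eqref{gain} and \eqref{brk} give
\[
A'_k\ge\sigma_a(r_q-r_m)-3E_q>0 .
\]

Next, choose $k\in[k_1,l]$ with $A'_k=0$. Then
\[
A'_l=\sum_{k<j\le l}\big(2t_j-(\tau-1)\alpha_j\big)\le2\eta\max(E_k,D)-(E_k-E_l)\le2\eta D .
\]
Subtract $3/7$ times the second line of \eqref{slack} from the first, and sum from $l+1$ to any $k>l$. This yields
\[
A_k\ge\Big(\frac{3\tau}7-1\Big)(E_l-E_k)-\frac{10}7\sum_{j>l}t_j-\frac37A'_l\ge\frac{E_l-E_k}{4}-3\eta D .
\]
So $A_k>0$, and $\mu_k=0$, whenever $E_k\le E_l/2$. This covers all $k\ge m$.

Finally, let $k_1\le k\le m$. We have $p_m\xi_m-p_k\xi_k=\sum_{k<j\le m}(\mu_j+3\mu'_j)$. If $E_k\le E_l/2$, this is at most $\frac9{14}(E_k-E_m)$. If $E_k>E_l/2$, then $E_m$ and $\sum_{j>k}t_j$ are both at most $E_k/50$, and \eqref{mult} gives the bound $(\frac{17}{21}+\frac1{294})(E_k-E_m)$. Since $\xi_k\ge p_{k_1}\ge5/6$, in both cases
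\[
p_m\xi_m-p_k\xi_k\le\xi_k(p_m-p_k),
\]
that is, $\xi_m\le\xi_k$. This proves \eqref{free}.

\emph{Step 5: induction.} Let $\Phi'(\xi,w)$ be the function associated with the chain $(k_i,s_i)_{i>a}$. Here $\xi$ is the coordinate along $e_0$ and $w$ collects new coordinates. Put $\rho=\xi_m$, so that $p_{k_1}/p_m\le\rho\le1$, and define
\[
\Phi(\xi,y,\zeta,w)=\phi(\xi,y,\zeta)+\rho^2\Phi'(\xi/\rho,w/\rho).
\]
The second term vanishes on $[\rho,\infty)e_0$. By \eqref{free}, the iterates up to index $m$ are those of $\phi$, with $w=0$.

For $k>m$, keep $(y_k,\zeta_k)$ as for $\phi$, and let $(\xi_k,w_k)$ be $\rho$ times the iterates of $\Phi'$. For $\phi$ alone, $p_k\xi_k$ was constant for $k\ge m$, whereas now it is nondecreasing. Both constraints of $\phi$ therefore remain strict. Near these points, $\phi$ is an affine function of $y$ alone, with slope $\sum_{i\le a}\sigma_i\ge\kappa s_a$. Hence these points satisfy \eqref{lift} for $\Phi$, and they are its iterates.

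At $x_N$ the values of the two terms add. So do the squared norms of their subgradients, which are orthogonal. The conclusion follows from \eqref{gain} and $\rho p_m\ge p_{k_1}$.
\end{proof}

For $s>0$, let $j(s)$ be the largest $k\in\{0,\dots,N\}$ that maximizes $E_k-sr_k$, and let $e(s)=E_{j(s)}$. Since $r_k$ is strictly decreasing, $j$ is nondecreasing and $e$ is nonincreasing. Moreover,
\begin{equation}\label{eprop}
\omega_N(s)\le e(s)\le1,\qquad sr_{j(s)}\le e(s),\qquad e(s)=0\ \text{ for }s\ge\Gamma_N .
\end{equation}
We fix $\epsilon=10^{-2}$ and $\delta=10^{-7}$.

\begin{lemma}\label{L4}
Assume $(\mathbf H_d)$. Let $\gamma>0$ satisfy $0<e(\gamma)\le\eta$ and $e((1+\epsilon)\gamma)\ge(1-\epsilon)e(\gamma)$. Then every chain with $E_{k_1}\le e(\gamma)/2$ satisfies
\[
W_N\ge\frac{\delta^2\kappa^2}{160}\sum_{i=1}^ns_iE_{k_i},\qquad
G_N\ge\frac{\delta\kappa}4\Big(\sum_{i\text{ break}}s_i^2\Big)^{1/2}.
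\]
\end{lemma}

\begin{proof}
Take $\mathcal V$, $e_0$ and $\Phi$ from Lemma \ref{L3}. Let $\cH=\mathcal V\oplus\R$, and let $Q$ be the orthogonal projection onto $\mathcal V$. Choose an orthonormal basis $u,v$ of the plane $\R e_0\oplus\R$ with $e_0=(v-\delta u)/\sqrt{1+\delta^2}$. Set
\[
z=-u,\qquad \bar g=\gamma(1+\epsilon/4)(u+\delta v),\qquad f_0(x)=\max\{\gamma\|x-z\|,\langle\bar g,x-z\rangle\}.
\]
Then $Q\bar g=0$. Write $m_0=j(\gamma)\ge1$, $E=e(\gamma)$ and $m=k_1>m_0$.

\emph{Step 1: the iterates of $f_0$ from $x_{m_0}=z$.} By symmetry they stay in the plane, so we can write $p_k(x_k-z)=U_ku+V_kv$. For $k\ge m_0$, let $P_k=p_k-p_{m_0}$ and $T_k=\gamma(r_{m_0}-r_k)$. The definition of $m_0$ gives $T_k\le P_k$.

Step $k$ adds $\alpha_ku-b_kg_k$ to $U_{k-1}u+V_{k-1}v$. Here $g_k$ is a convex combination of $\bar g$ and a subgradient of $\gamma\|\cdot-z\|$ at $x_k$. If $V_k\ne0$, the $v$-component of the latter has the sign of $V_k$. Therefore
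\begin{equation}\label{UV}
|U_k-P_k|\le(1+\epsilon/4)T_k,\qquad |V_k|\le(1+\epsilon/4)\delta T_k .
\end{equation}
The index $m_1=j((1+\epsilon)\gamma)\ge m_0$ minimizes $P_k-(1+\epsilon)T_k$, and $T_{m_1}\le P_{m_1}\le\epsilon E$. Hence $(1+\epsilon)T_k\le P_k+\epsilon^2E$.

Call $k$ \emph{late} if $P_k\ge2\epsilon E$. All $k\ge m$ are late, since $P_m\ge E/2$. For late $k$ we have $(1+\epsilon)T_k\le(1+\epsilon/2)P_k$, so \eqref{UV} gives $U_k\ge\epsilon P_k/5$ and $|V_k|\le2\delta P_k$.

If $X=Uu+Y$ with $Y\perp u$ and $\epsilon U>8\|Y\|$, then $\langle\bar g,X\rangle>\gamma\|X\|$. Since $\epsilon(\epsilon/5-2\delta)>32\delta$, we deduce that
\begin{equation}\label{aff}
f_0=\langle\bar g,\cdot-z\rangle\ \text{ near }x,\quad\text{if $k$ is late and }p_k\|x-x_k\|\le2\delta P_k .
\end{equation}

Now let $\xi_k=\langle e_0,x_k\rangle$ and $J_k=U_k-V_k/\delta$, so that
\[
\xi_k=\frac{\delta}{\sqrt{1+\delta^2}}\Big(1-\frac{J_k}{p_k}\Big).
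\]
If $k$ is not late, \eqref{UV} gives $|J_k-P_k|\le3P_k\le6\epsilon E$, and so $J_k/p_k\le16\epsilon E$. At a late step $g_k=\bar g$, and $J_k-P_k$ does not change. Thus $J_k=P_k+\Delta$ for all late $k$, with $|\Delta|\le6\epsilon E$. For these $k$, the quantity $1-J_k/p_k=(p_{m_0}-\Delta)/p_k$ is nonincreasing. Also $J_m/p_m\ge E/2-6\epsilon E>16\epsilon E$. It follows that
\begin{equation}\label{rho}
\rho:=\xi_m=\min_{m_0\le k\le m}\xi_k,\qquad \delta/2\le\rho\le\delta .
\end{equation}

\emph{Step 2: the example.} Let $f(x)=f_0(x)+\rho^2\Phi(Qx/\rho)$, and let $(x'_k)$ be its iterates from $x'_0=0$. By \eqref{rho}, the second term vanishes at $z=x_{m_0},\dots,x_m$. Thus $f(z)=0$ and $f\ge\gamma\|\cdot-z\|$, so $x^*=z$ and $R=1$.

Every $g\in\partial f(x)$ satisfies $\langle g,x-z\rangle\ge\gamma\|x-z\|$. Hence
\[
\|x'_k-z\|\le\big(\|d_kx'_{k-1}-z\|-\gamma\beta_k\big)_+ ,
\]
and $\|x'_k-z\|\le\omega_k(\gamma)$ by induction. By \eqref{lind}, $\omega_{m_0}(\gamma)=0$. So $x'_{m_0}=z$, and $x'_k=x_k$ for $m_0\le k\le m$.

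Let $(\bar x_k)_{k\ge m}$ be the iterates of $\Phi$ from $\bar x_m=e_0$. Since $e_0$ minimizes $\Phi$, nonexpansiveness gives $p_k\|\bar x_k-e_0\|\le p_k-p_m$. For $k\ge m$ we also have $p_kQx_k=p_m\rho e_0$. Therefore $p_k\|\rho\bar x_k-Qx_k\|\le2\delta P_k$. By \eqref{aff}, the points $x_k-Qx_k+\rho\bar x_k$ satisfy \eqref{lift} for $f$, so they are the $x'_k$. In particular,
\[
f(x'_N)\ge\rho^2\Phi(\bar x_N),\qquad \partial f(x'_N)=\bar g+\rho\,\partial\Phi(\bar x_N),\qquad \bar g\perp\mathcal V .
\]
Lemma \ref{L3}, \eqref{rho} and $p_{k_1}\ge1/2$ complete the proof.
\end{proof}

\begin{theorem}\label{T2}
Let $N\ge1$, $\beta_k>0$ and $d_k\in(0,1]$.
\begin{itemize}
\item[\textbf{i)}] $W_N\ge\max_{k<N}E_k^2/(4r_k)$ and $G_N\ge\Gamma_N$.
\item[\textbf{ii)}] If $B_k\le B_N$ for all $k\le N$, then $W_N=\Lambda_N=1/(4B_N)$.
\item[\textbf{iii)}] There is an absolute constant $c>0$ such that, under $(\mathbf H_d)$ and for every sequence $(\beta_k)$,
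\[
cK^{-2}\Lambda_N\le W_N\le\Lambda_N .
\]
\end{itemize}
All the lower bounds come from finite-dimensional examples with $x_0=0$.
\end{theorem}

\begin{proof}
\textbf{i)} Take $f=s|\cdot-1|$ and $x_0=0$. Then $f(x_N)=s\omega_N(s)\ge s(E_k-sr_k)$, and we choose $s=E_k/(2r_k)$. If $s<\Gamma_N$, then $x_N<1$ and $\partial f(x_N)=\{-s\}$.

\textbf{ii)} By i) with $k=0$, Theorem \ref{T1} and Lemma \ref{L1},
\[
1/(4B_N)\le W_N\le\Lambda_N\le\Gamma_N/4=1/(4B_N).
\]

\textbf{iii)} By \eqref{eprop}, it suffices to bound $\int_0^\infty e$ by an absolute multiple of $K^2W_N$. Let $M=\sup_{s>0}se(s)>0$. By \eqref{eprop} and i), $M\le4W_N$.

Put $\gamma_i=(1+\epsilon)^iM/\eta$ for $i\ge0$, so that $e(\gamma_i)\le\eta$. Let $I$ be the first $i$ with $e(\gamma_{i+1})\ge(1-\epsilon)e(\gamma_i)$. It exists because $e$ vanishes eventually. Put $\gamma=\gamma_I$. For $i\le I$ we have $\gamma_ie(\gamma_i)\le(1-\epsilon^2)^iM$, and therefore
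\[
\int_0^\gamma e\le\gamma_0+\sum_{i<I}\epsilon\gamma_ie(\gamma_i)\le\frac M\eta+\frac M\epsilon .
\]
If $e(\gamma)=0$, we are done. Otherwise, let $t_0=2M/e(\gamma)>\gamma$. Then $\int_\gamma^{t_0}e\le2M$ and $e(t_0)\le e(\gamma)/2$. We may assume $e(t_0)>0$.

With $t_i=2^it_0$, we have $\int_{t_0}^\infty e\le\sum_it_ie(t_i)$, and only finitely many terms are nonzero. Group these terms according to the integer $h$ for which $2^{-h-1}<e(t_i)\le2^{-h}$. The sum over a group is at most four times its last term. Keep the last terms of the groups with $h$ even, or of those with $h$ odd, whichever gives the larger sum.

Call the retained points $s_1<\dots<s_n$, and put $k_i=j(s_i)$. Then $s_{i+1}\ge2s_i$ and $0<E_{k_{i+1}}\le E_{k_i}/2$. By \eqref{eprop} this is a chain, and $E_{k_1}\le e(\gamma)/2$. Lemma \ref{L4} gives
\[
\int_{t_0}^\infty e\le8\sum_is_iE_{k_i}\le\frac{1280}{\delta^2\kappa^2}\,W_N .
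\]
Adding the three integrals proves the claim.
\end{proof}

\section{Application to special cases}

\subsection{Case $d_k=d<1$}
This is the algorithm of \cite{BCR}, with the index of $\beta_k$ shifted by one. Let $y_k$ be the minimizer of $f+\frac{1-d}{2\beta_k}\|\cdot\|^2$. Item iii) below uses only the standard resolvent argument (see, e.g., \cite{CL}). We include it to complete the comparison with \cite[Theorem 5.3]{BCR}, where the same order is obtained for the \emph{squares} of the two quantities.

\begin{proposition}
Let $d_k\equiv d\in(0,1)$, and let $(\beta_k)$ be any positive sequence.
\begin{itemize}
\item[\textbf{i)}] We have $c\Lambda_N\le W_N\le\Lambda_N\le1/(4\beta_N)$, with $c$ independent of $d$. If $(\beta_k)$ is nondecreasing, then $W_N=\big(4\sum_{k=1}^Nd^{N-k}\beta_k\big)^{-1}$.
\item[\textbf{ii)}] Strong convergence to $x^*$ holds for all $f$ and $x_0$ if and only if $\beta_k\to\infty$. In that case $f(x_k)-\min f=o(1/\beta_k)$ and $\beta_kg_k\to-(1-d)x^*$.
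\item[\textbf{iii)}] If $(\beta_k)$ is nondecreasing and satisfies $(\mathbf H_\beta)$, then $\|x_k-x_{k-1}\|$ and $\|x_{k-1}-y_k\|$ are $\mathcal O(\dot\beta_k/\beta_k)$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{omega}, $(1-d-s\beta_k)_+\le\omega_k(s)\le(1-s\beta_k)_+$. Also, $(B_k)$ is nondecreasing whenever $(\beta_k)$ is. So i) and the equivalence in ii) follow from Theorems \ref{T1} and \ref{T2}. The rest of ii) follows from $\beta_kg_k=dx_{k-1}-x_k$ and $f(x_k)-\min f\le\langle g_k,x_k-x^*\rangle$.

For iii), let $q_k=1-\beta_{k-1}/\beta_k$. We have $x_k=\prox_{\beta_{k-1}f}(dx_{k-1}-q_k\beta_kg_k)$ and $\beta_k\|g_k\|\le2R$. Hence
\[
\|x_k-x_{k-1}\|\le d\|x_{k-1}-x_{k-2}\|+2Rq_k .
\]
Under $(\mathbf H_\beta)$, $q_{k+1}/q_k\to1$, so $\|x_k-x_{k-1}\|=\mathcal O(q_k)=\mathcal O(\dot\beta_k/\beta_k)$. Finally, $y_k$ is the fixed point of the $d$-contraction $x\mapsto\prox_{\beta_kf}(dx)$. Thus $(1-d)\|x_{k-1}-y_k\|\le\|x_k-x_{k-1}\|$.
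\end{proof}

\subsection{Case $d_k=1-1/k$}
Take $d_1=1/2$ and $d_k=1-1/k$ for $k\ge2$. Then $(\mathbf H_d)$ holds with $K=2$, and
\[
p_k=\frac kN,\qquad E_k=\frac{N-k}N,\qquad r_k=\frac1N\sum_{j=k+1}^Nj\beta_j .
\]
For constant $\beta_k$ and $x_0=0$, Lieder's estimate \cite{Lie} gives $\|g_N\|=\mathcal O(1/N)$. This order is lost when the steps may switch between two fixed values.

\begin{proposition}\label{P2}
\begin{itemize}
\item[\textbf{i)}] If $\beta_k\ge1$ for all $k$, then $x_k\to x^*$ strongly, and
\[
f(x_N)-\min f\le\frac{R^2}{2(N+1)},\qquad \|g_N\|\le\frac{32R\sqrt{\log_2(2N)}}{N+1}.
\]
\item[\textbf{ii)}] There are absolute constants $L>1$ and $c'>0$ such that, for every large $N$, some choice of $\beta_1,\dots,\beta_N\in\{1,L\}$ gives $G_N\ge c'\sqrt{\ln N}/N$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{i)} Here $r_k\ge E_k(N+1)/2$, so $\Gamma_N\le2/(N+1)$. Also $\beta_N\Gamma_N\ge E_{N-1}=1/N$. Apply Lemma \ref{L1} and Theorem \ref{T1}.

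\textbf{ii)} Fix an integer $L>36/\kappa$. Let $I=\lfloor\log_L(\eta N)\rfloor\ge2$ and $m_0=N-L^I$. Set $\beta_k=L$ if $k\le m_0$, or if $L^i<N+1-k\le2L^i$ for some $0\le i<I$. Set $\beta_k=1$ otherwise. Then $r_{N-L^i}\le3L^i$ for $0\le i\le I$.

For $k<m_0$, we have $r_k-r_{m_0}\ge L(m_0-k)/4$. For $k>m_0$, we have $r_{m_0}-r_k\le4(k-m_0)$, because either all the steps involved equal $1$, or $k-m_0\ge\frac34L^I$. Hence $j(s)=m_0$ whenever $4/L\le sN<1/4$. So $\gamma=1/(5N)$ satisfies the hypotheses of Lemma \ref{L4}, with $e(\gamma)=L^I/N$.

For $1\le i\le I$, take $k_i=N-L^{I-i}$ and $s_i=1/(3N)$. Then $s_ir_{k_i}\le E_{k_i}\le e(\gamma)/2$. For $i<I$ and $q=N-2L^{I-i-1}$,
\[
\kappa s_i(r_q-r_{k_{i+1}})\ge\frac{\kappa L^{I-i}}{6N}>\frac{6L^{I-i-1}}N=3E_q .
\]
Thus we have a chain in which every $i<I$ is a break. Lemma \ref{L4} gives $G_N\ge\delta\kappa\sqrt{I-1}/(12N)$.
\end{proof}

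The logarithmic factor in Theorem \ref{T1} iii) therefore cannot be reduced in general. At the other extreme, $G_N=\Gamma_N$ when $d_k\equiv1$, by \cite{GY} or by Lemma \ref{A2}.

\section{Examples for comparison of the convergence rates}

We keep $d_k=1-1/k$ and write $n=N-k$.

\begin{example}
Reversing the order of the steps can change the rate. For $\beta_k=k$, the sequence $B_k=(k+1)(2k+1)/6$ increases, so
\[
W_N=\frac{3}{2(N+1)(2N+1)} .
\]
For $\beta_k=N+1-k$, we have $n^2/6\le r_k\le n^2$. Hence $\omega_N(s)\le\min\{1,3/(2sN^2)\}$ and $\Gamma_N\le6/N$. The choice $n=\lfloor1/(2sN)\rfloor$ gives $\omega_N(s)\ge1/(8sN^2)$ for $1/(2N^2)\le s\le1/(2N)$. By Theorem \ref{T2} iii), $W_N$ has the exact order $\ln N/N^2$. Each single function $s|\cdot-1|$ has error at most $3/(2N^2)$, so these functions alone do not show the logarithm.
\end{example}

\begin{example}
Let $\beta_k=1$ for odd $k$ and $\beta_k=k^{-3}$ for even $k$. Then $\liminf\beta_k=0$, and the Tikhonov parameter $(1-d_k)/\beta_k$ is unbounded. Nevertheless $r_k\ge(n-1)/4$, so $\omega_N(s)\le1/N$ for $N\ge4/s$. Hence $x_k\to x^*$ for every $f$ and $x_0$. On the other hand, $W_N\ge E_{N-1}^2/(4r_{N-1})=N/4$ for even $N$. Strong convergence is thus compatible with unbounded worst-case values.
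\end{example}

\section{Appendix}

\begin{lemma}[{\cite[Chapters 12 and 23]{BC}, \cite[Proposition 2.6]{Bre}}]\label{A1}
Let $f$ be as in the Introduction.
\begin{itemize}
\item[$(i)$] The function $f^\sigma$ is convex and is the largest $\sigma$-Lipschitz minorant of $f$. For $\sigma>0$ it has the same minimum and the same minimizers as $f$. It increases pointwise to $f$ as $\sigma\to\infty$.
\item[$(ii)$] Let $g\in\partial f(x)$. Put $Y_\lambda=(x-\prox_{\lambda f}x)/\lambda$ for $\lambda>0$, and let $Y_0$ be the element of least norm of $\partial f(x)$. Then $\lambda\mapsto Y_\lambda$ is continuous on $[0,\infty)$ and tends to $0$ at infinity. Moreover, $Y_\lambda\in\partial f(x-\lambda Y_\lambda)$ and $\langle g,Y_\lambda\rangle\ge\|Y_\lambda\|^2$.
\end{itemize}
\end{lemma}

The next lemma is the discrete form of a classical smoothing estimate for gradient flows; see \cite[Chapter 3]{Bre} and \cite[Chapter 4]{AGS}. The case $v=0$ is the bound of \cite{GY}, and a proof of that case by a potential function appears in \cite{BT}.

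\begin{lemma}\label{A2}
Let $u_k=\prox_{\beta_kf}(u_{k-1})$ and $v_k=(u_{k-1}-u_k)/\beta_k$, and put $h_k=\beta_1+\dots+\beta_k$. If $v\in\partial f(z)$, then
\[
\|v_k\|^2\le\|v\|^2+\|u_0-z\|^2/h_k^2 .
\]
\end{lemma}

\begin{proof}
Since $v_k\in\partial f(u_k)$,
\[
\beta_k^2\|v_k\|^2+2\beta_k(f(u_k)-f(z))+\|u_k-z\|^2\le\|u_{k-1}-z\|^2 .
\]
For $k\ge2$ we also have $f(u_k)+\beta_k\|v_k\|^2\le f(u_{k-1})$ and, by monotonicity, $\|v_k\|^2\le\|v_{k-1}\|^2$. Add the three inequalities with weights $1$, $2h_{k-1}$ and $h_{k-1}^2$. By induction,
\[
h_k^2\|v_k\|^2+2h_k(f(u_k)-f(z))+\|u_k-z\|^2\le\|u_0-z\|^2 .
\]
Since $f(u_k)-f(z)\ge\langle v,u_k-z\rangle$, the last two terms on the left add up to at least $-h_k^2\|v\|^2$.
\end{proof}

\end{document}
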